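# Incentive-Compatible Classification and the Lovász Number of the Review Network

Claude

*Autonomous unpublished manuscript*

## Abstract

There are $n$ agents who review each other along the edges of a network. A mechanism has to identify the $k$ best-rated agents without letting anyone influence her own selection. Babichenko, Dean and Tennenholtz bounded the accuracy of such incentive-compatible (IC) mechanisms on the worst network of a given degree. We treat each network separately, assuming that reviews are real numbers, that every agent is reviewed, and that ties are broken by a fixed order.

We show that the optimal worst-case number of misclassified agents, averaged over $k$, is determined within a factor $O(\log n)$ by a semidefinite program, a bipartite form of the Lovász number. A sign-constrained form $\vartheta^+$ plays the same role for monotone mechanisms and gives an exact criterion: for fixed $\alpha\in(0,1)$, a monotone IC mechanism can select the top $\alpha$ fraction with $o(n)$ errors if and only if $\vartheta^+=o(n)$.

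We also find the best way to assign reviews. For fixed $\alpha$, among networks in which everyone gives and receives $\Delta$ reviews ($n\Delta$ even), the optimal error is $\Theta\big(\min\{\Delta,(n^2\Delta/(n-\Delta))^{1/3}\}\big)$.

## 1 Introduction

Many selection procedures ask the candidates to evaluate one another. For example:

1. A funding agency distributes proposals among the applicants for review.
2. Students grade each other's work, and the course is graded on a curve.
3. Traders rate their counterparts, and the platform awards a badge to the highest-rated ones.

A candidate near the cutoff can gain by marking her rivals down. An incentive-compatible (IC) mechanism removes this temptation by making each agent's outcome independent of her own reviews.

Babichenko, Dean and Tennenholtz [4] asked how many agents such a mechanism can classify correctly. They answered in terms of the maximal number $\Delta$ of reviews written by one agent, and found that for very large $\Delta$ it is best to ignore the reviews altogether.

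That conclusion concerns the worst network. The organizer, however, knows who reviews whom, and often decides it. Two questions therefore arise. What accuracy is possible on a given network? Which network should the organizer choose?

### 1.1 Our contribution

We work in the model of [4], with ties broken by a fixed order and with every agent receiving at least one review. To each network we attach two numbers $\vartheta\le\vartheta^+$, both values of semidefinite programs.

**Every network.** Averaged over the cutoff, the optimal number of errors lies between $\vartheta/15$ and $O(\vartheta\log n)$ (Theorem 3). The lower bound holds for all probabilistic IC mechanisms. The upper bound is attained by a deterministic mechanism that can be computed in polynomial time. It counts the agents who are ahead of $x$, with weights that vanish on the agents whom $x$ reviews.

**An exact criterion.** A mechanism is monotone if a better review of an agent never hurts her and never helps anyone else. For these mechanisms the relevant number is $\vartheta^+$. At any fixed $\alpha$, their error can be made $o(n)$ exactly when $\vartheta^+=o(n)$ (Theorem 4). In particular, the answer does not depend on $\alpha$.

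**The best assignment.** For fixed $\alpha$ we determine, up to constant factors, the error on the best and on the worst $\Delta$-regular network (Theorem 5, with $n\Delta$ even).

| Range of $\Delta$ | Best network | Worst network |
|---|---|---|
| $\Delta\le\sqrt n$ | $\Delta$ | $\Delta$ |
| $\sqrt n\le\Delta\le n/2$ | $(n\Delta)^{1/3}$ | $\Delta$ |
| $n/2\le\Delta<n$ | $n/(n-\Delta)^{1/3}$ | $\Delta$ |

Below $\sqrt n$ the choice of network affects only the constant. Above $\sqrt n$ a random assignment is optimal up to a constant. It classifies almost everyone correctly whenever $n-\Delta\to\infty$, even if each agent reviews 99% of the others.

**Separations.** The large-degree impossibility in [4] is built on a clique. We give networks with no large clique or biclique on which every IC mechanism still errs on a constant fraction of the agents. We also show that monotonicity can cost a polynomial factor, and that the bound for monotone mechanisms must lose a factor of order at least $\sqrt{\log n}$ (Theorem 6).

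### 1.2 Related work

The closest work is [4]. For $\Delta=o(n)$ it places the optimal quality between $\alpha$ and $(1+\alpha)/2$. The latter bound comes from a tie among linearly many agents. Other work on IC peer evaluation falls into two groups.

(a) *Selection and ranking.* IC selection goes back to Alon, Fischer, Procaccia and Tennenholtz [1] and to Holzman and Moulin [15]. Mechanisms for limited review loads appear in [3, 18, 21], and IC ranking is studied in [8, 16].

(b) *The role of the network.* Bloch and Olckers [5] ask which social networks permit IC ranking from friends' comparisons. Xu et al. [25] and Dhull et al. [12] design assignments that partition the agents.

To our knowledge, no earlier result determines the optimal classification error on an arbitrary given network, even approximately.

Our parameters are relatives of the Lovász number [20] and of Szegedy's variant [23]. Similar programs bound the size of bicliques [14, 19]. Chen, Valiant and Valiant [10] use semidefinite programming to find good linear estimates of a mean from a known sampling pattern, and Brown-Cohen [7] gives a combinatorial obstruction in that setting. Our mechanism is a linear estimate of this kind, but each agent estimates a different quantity, her own rank.

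We borrow three techniques: Krivine's proof of Grothendieck's inequality [17] (see also [2]), the use of Ramsey's theorem to pass to ordinal rules [22], and the dyadic comparison of orders with cuts [9].

*Paper organization.* Section 2 gives the model and the theorems. Section 3 proves the impossibilities and Section 4 constructs the mechanisms. Section 5 concludes. The separating networks are in Appendix A.

## 2 Model and main results

A *network* is a directed graph $G=(N,E)$ on $N=[n]$, without loops, in which every agent has an in-edge. Agent $x$ reviews the agents in $\Gamma(x)=\{y:(x,y)\in E\}$. A *profile* is a vector $w\in[-1,1]^E$. The score of an agent is the average weight of her in-edges.

A profile orders the agents by decreasing score, with ties broken by index. For an order $\sigma$, let $U_\sigma(x)$ be the set of agents ahead of $x$, and let $r_\sigma(x)=|U_\sigma(x)|$. We drop $\sigma$ when it is clear. The *worthy* agents at cutoff $k\in[n]$ form the set $I_k=\{x:r(x)<k\}$.

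In [4] all agents tied at the cutoff are worthy. The two conventions agree when no tie straddles the cutoff. Our lower bounds use only profiles without ties, so they hold under both.

**Definition 1.** A *mechanism* for $G$ specifies a selection probability $M_k(x,w)\in[0,1]$ for every cutoff, agent and profile. It is *IC* if $M_k(x,w)$ does not depend on the weights of the out-edges of $x$. It is *monotone* if raising the weight of an edge into $y$ never lowers $M_k(y,w)$ and never raises $M_k(x,w)$ for $x\ne y$.

The probabilistic mechanism of [4] is monotone. As in [4], the selected set need not have size exactly $k$. The expected number of errors is

$$\operatorname{err}_k(M,w)=\sum_{x\in N}\big|M_k(x,w)-\mathbf 1[x\in I_k]\big|.$$

The coincidence measure of [4] is $1-2\operatorname{err}_k/n$ with $k=\lceil\alpha n\rceil$. Taking infima over IC mechanisms, define

$$e_k(G)=\inf_M\sup_w\ \operatorname{err}_k(M,w),\qquad \bar e(G)=\inf_M\sup_w\ \frac1n\sum_{k=1}^n\operatorname{err}_k(M,w).$$

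Define $e_k^+$ and $\bar e^+$ in the same way using monotone IC mechanisms.

**Definition 2.** Consider vectors $u_x,v_x$ $(x\in N)$ of Euclidean norm at most 1. Let

$$\vartheta(G)=\max\Big\{\frac1n\sum_{x,y\in N}\langle u_x,v_y\rangle\ :\ \langle u_x,v_y\rangle=0\text{ for all }(x,y)\notin E\Big\}.$$

Let $\vartheta^+(G)$ be the same maximum with "$=0$" replaced by "$\le0$". The constraints include the pairs $x=y$.

We write $\mathbf e_i$ for orthonormal vectors. Taking $u_x=\mathbf e_x$, and $v_y=\mathbf e_x$ for one reviewer $x$ of $y$, gives the first inequality in

$$1\le\vartheta\le\vartheta^+\le|E|/n. \tag{1}$$

The other two are immediate. A *biclique* is a pair of sets with $A\times B\subseteq E$. It gives $\vartheta\ge|A||B|/n$.

### 2.1 Main results

Throughout, $\kappa=\min\{k,n-k\}$, and $c,C$ denote positive absolute constants.

**Theorem 3.** *For every network,*

$$\frac{\vartheta}{15}\le\bar e\le\vartheta\,(\log_2n+2),\qquad\quad \frac{\vartheta^+}{15}\le\bar e^+\le\vartheta^+\Big(\log_2\frac n{\vartheta^+}+5\Big).$$

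*The upper bounds are attained by deterministic mechanisms. Up to a factor $1+\varepsilon$, they are attained in polynomial time.*

*Proof.* Combine Propositions 9 and 14. ∎

**Theorem 4.** *For every network and every $2\le k\le n-2$,*

$$\frac{\kappa}{33n}\,\vartheta\le e_k\le5\sqrt{n\vartheta\lceil\log_2n\rceil},\qquad\quad \frac{\kappa}{33n}\,\vartheta^+\le e_k^+\le6\sqrt{n\vartheta^+}.$$

*Hence, for fixed $\alpha\in(0,1)$, $k=\lceil\alpha n\rceil$ and any sequence of networks with $n\to\infty$, we have $e_k^+=o(n)$ if and only if $\vartheta^+=o(n)$.*

*Proof.* Combine Propositions 11(a) and 14. ∎

A network is *$\Delta$-regular* if all its in-degrees and out-degrees equal $\Delta$. Put

$$D=\min\{\Delta,n-\Delta\},\qquad \mu=\min\big\{\Delta,\ (n\Delta^2/D)^{1/3}\big\}.$$

The quantity $n\Delta^2/D$ is within a factor 2 of $n^2\Delta/(n-\Delta)$.

**Theorem 5.** *Let $1\le\Delta\le n-1$ and $2\le k\le n-2$.*

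*(a) Every $\Delta$-regular network has $c(\kappa/n)^2\mu\le e_k\le e_k^+\le\Delta$.*

*(b) Let $n\Delta$ be even. Take a uniformly random undirected $\Delta$-regular graph and read each edge as two reviews. With probability tending to 1 as $n\to\infty$, it has $e_k^+\le C\mu$ for all $k$.*

*(c) Some $\Delta$-regular network has $e_k\ge c(\kappa/n)\Delta$.*

*Proof.* Parts (a) and (b) follow from Propositions 12 and 15. For (c), let $x$ review $x+1,\dots,x+\Delta$ modulo $n$. Form $\lfloor n/s\rfloor$ consecutive blocks of size $s=\lceil\Delta/2\rceil$. Each block reviews all of the next one. Put $u_x=\mathbf e_{i+1}$ and $v_x=\mathbf e_i$ on block $i$, and zero vectors on the leftover agents. Then $\vartheta\ge(\lfloor n/s\rfloor-1)s^2/n\ge\Delta/6$, and Theorem 4 applies. ∎

**Theorem 6.** *Fix $\alpha\in(0,1)$ and let $k=\lceil\alpha n\rceil$. For each of the following properties there is an infinite family of networks that has it.*

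*(a) Every biclique has $|A||B|\le n^{2-c}$, and yet $e_k=\Omega(n)$.*

*(b) $e_k=O(n^{1-c})$, while $e_k^+=\Omega(n)$.*

*(c) $\bar e^+\ge c\,\vartheta^+\sqrt{\log n}$.*

*Proof.* See Appendix A. ∎

## 3 Impossibilities

An IC mechanism may use other agents' reviews of the agents whom $x$ reviews. We first show that this gains nothing in the worst case. We also show that a monotone mechanism may as well look only at the set of agents ahead of $x$.

**Lemma 7.** *Let $M$ be IC. There are numbers $q_k(x,\sigma)\in[0,1]$, indexed by cutoffs, agents and orders, with the following properties.*

*(i) The worst-case error of $q$ over orders is at most that of $M$ over profiles without ties. This holds at each cutoff and for the average over cutoffs.*

*(ii) If $\sigma$ and $\tau$ agree on $N\setminus\Gamma(x)$, then $q_k(x,\sigma)=q_k(x,\tau)$.*

*(iii) If $M$ is monotone and $U_\sigma(x)\setminus\Gamma(x)\subseteq U_\tau(x)$, then $q_k(x,\sigma)\ge q_k(x,\tau)$.*

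*Proof.* Fix $\varepsilon>0$, an integer $K$ that is large in terms of $n$ and $\varepsilon$, and an integer $L\ge n^2K/\varepsilon$.

For $f\in[K]^N$ we construct a random profile with scores proportional to $f$. Designate one in-edge of each agent. Give all other edges independent uniform values in $[L]$. Choose the value of the designated edge into $y$ so that the in-edges of $y$ have average $f(y)$. Finally divide all values by $n(K+L)$. Let $p_k(x,f)$ be the expectation of $M_k(x,w)$ under this distribution.

Suppose that $f$ and $f'$ agree outside $\Gamma(x)$. For $y\in\Gamma(x)$, we can turn the average $f(y)$ into $f'(y)$ by adding an integer of absolute value at most $nK$ to the value of $(x,y)$. If this edge is designated, we get exactly the distribution for $f'$ on the in-edges of $y$. Otherwise we have shifted a uniform variable on $[L]$, and get that distribution up to total variation $nK/L$. So the two profiles can be coupled to differ only on out-edges of $x$, with probability at least $1-\varepsilon$. By IC,

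$$|p_k(x,f)-p_k(x,f')|\le\varepsilon. \tag{2}$$

Raising $f(y)$ raises only the designated edge into $y$. So if $M$ is monotone, $p_k(x,f)$ is nonincreasing in $f(y)$ for each $y\neq x$.

Color each $n$-subset of $[K]$ by the table of values $\lfloor p_k(x,f)/\varepsilon\rfloor$. The table is indexed by $k$, $x$ and an order, and $f$ is the bijection onto the subset that induces this order. The number of colors depends only on $n$ and $\varepsilon$. By Ramsey's theorem, for large $K$ there is a homogeneous set $S\subseteq[K]$ of size $(n+1)^2$.

For each $\sigma$ choose an injection $f_\sigma:N\to S$ that induces it, and put $q^\varepsilon_k(x,\sigma)=p_k(x,f_\sigma)$. Any other such injection gives the same value up to $\varepsilon$. The error of $q^\varepsilon$ at $\sigma$ is an average of errors of $M$ on profiles without ties, so (i) holds.

If $\sigma$ and $\tau$ agree on $N\setminus\Gamma(x)$, they are induced by injections into $S$ that agree there. Indeed, place these agents at every $(n+1)$-th element of $S$, and insert $\Gamma(x)$ in the gaps. By (2), property (ii) holds up to $3\varepsilon$.

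For (iii), take subsets $S_1<S_2<\{h\}<S_3<S_4$ of $S$ with $|S_i|=n$. Realize $\sigma$ by an injection $f$ that puts $x$ at $h$, the agents behind her in $S_1$, and those ahead in $S_3$. Realize $\tau$ by $f'$ in the same way, using $S_2$ and $S_4$. The hypothesis gives $f\le f'$ outside $\Gamma(x)$, with equality at $x$. Monotonicity and (2) give $p_k(x,f)\ge p_k(x,f')-\varepsilon$. So (iii) holds up to $3\varepsilon$.

Let $q$ be a limit point of $q^\varepsilon$ as $\varepsilon\to0$. ∎

Next we turn vectors into one random set whose size many agents find hard to predict. Put $c_0=\ln(1+\sqrt2)$ and $\gamma=2c_0/\pi=0.561\ldots$

**Lemma 8.** *Let $A,B\subseteq N$ be disjoint. Let $u_x$ $(x\in A)$ and $v_y$ $(y\in B)$ have norm at most 1, and put $t_x=\sum_{y\in B}\langle u_x,v_y\rangle$. There are random subsets $P$ and $P_x^+,P_x^-$ $(x\in A)$ of $B$ such that, with $d_x=|P_x^+|-|P_x^-|$:*

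*(a) The law of $P$ is the average of the laws of $P_x^+$ and $P_x^-$.*

*(b) If $\langle u_x,v_y\rangle\le0$, then $y\in P_x^+$ implies $y\in P_x^-$. If $\langle u_x,v_y\rangle\ge0$, the converse implication holds.*

*(c) $\mathbb E\,d_x=\gamma t_x$.*

*(d) If all the inner products $\langle u_x,v_y\rangle$ are nonnegative and all $\|v_y\|\le1/2$, then $d_x\ge0$ and $\mathbb E\,d_x^2\le t_x+t_x^2$.*

*Proof.* Following Krivine, map

$$u\mapsto\bigoplus_{j\ge0}(-1)^j\sqrt{\tfrac{c_0^{2j+1}}{(2j+1)!}}\;u^{\otimes(2j+1)},\qquad v\mapsto\bigoplus_{j\ge0}\sqrt{\tfrac{c_0^{2j+1}}{(2j+1)!}}\;v^{\otimes(2j+1)}.$$

The image of a vector $z$ has squared norm $\sinh(c_0\|z\|^2)\le1$. Pad each image to a unit vector, using a new coordinate for each. We obtain unit vectors $u'_x,v'_y$, which we may take in a finite-dimensional space, with

$$\langle u_x',v_y'\rangle=\sin\big(c_0\langle u_x,v_y\rangle\big).$$

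This inner product has the same sign as the original one.

Let $g$ be a standard Gaussian vector and let $P=\{y\in B:\langle v_y',g\rangle>0\}$. For $x\in A$ write $g=\zeta u_x'+g^\perp$ with $g^\perp\perp u_x'$. Define $P_x^\pm$ like $P$, using $\pm|\zeta|u_x'+g^\perp$ in place of $g$. Property (b) is immediate. Property (a) holds because the sign of $\zeta$ is uniform and independent of $(|\zeta|,g^\perp)$.

By the Gaussian sign identity,

$$\mathbb E\,d_x=2\,\mathbb E\big[\operatorname{sgn}(\zeta)|P|\big]=\sum_{y\in B}\mathbb E\big[\operatorname{sgn}\langle u_x',g\rangle\operatorname{sgn}\langle v_y',g\rangle\big]=\frac2\pi\sum_{y\in B}\arcsin\langle u_x',v_y'\rangle=\gamma t_x.$$

In case (d) we have $P_x^-\subseteq P_x^+$. Agent $y$ lies in the difference exactly when $\langle v_y',g^\perp\rangle$ falls in an interval of length $2|\zeta|\langle u_x',v_y'\rangle$ centered at zero. Condition on all coordinates of $g$ except the padding coordinates of the vectors $v'_y$. This fixes $\zeta$ and makes these events independent.

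Each padding coefficient has square at least $1-\sinh(c_0/4)>1/2$. So the event for $y$ has conditional probability at most

$$2c_0|\zeta|\langle u_x,v_y\rangle/\sqrt\pi\le|\zeta|\langle u_x,v_y\rangle.$$

Thus $\mathbb E[d_x(d_x-1)]\le t_x^2$, and (d) follows from (c). ∎

We treat general and monotone mechanisms together. Call the vectors *compatible* with an IC mechanism $M$ if their inner products vanish on all non-edges in $A\times B$, or if $M$ is monotone and these inner products are at most zero.

For $P\subseteq B$ and $0\le j\le n-|A|-|B|$, let $\sigma(P,j)$ be the order made of four blocks, each sorted by index:

1. the first $j$ agents of $N\setminus(A\cup B)$;
2. the set $P$;
3. the set $A$;
4. everyone else.

For compatible vectors, Lemma 8(b) and Lemma 7(ii) or (iii) give

$$q_k\big(x,\sigma(P_x^+,j)\big)\ge q_k\big(x,\sigma(P_x^-,j)\big)\qquad(x\in A). \tag{3}$$

The rank of $x$ in the first order exceeds her rank in the second by $d_x$. If she is unworthy in the first and worthy in the second, then by (3) her two error probabilities sum to at least 1.

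**Proposition 9.** *$\bar e\ge\vartheta/15$ and $\bar e^+\ge\vartheta^+/15$.*

*Proof.* Let $\theta$ denote $\vartheta$ or $\vartheta^+$, according to the class of mechanisms, and take optimal vectors. Since the diagonal inner products are at most zero, the off-diagonal ones sum to at least $n\theta$. A uniformly random partition $N=A\cup B$ keeps a quarter of this sum in expectation. Fix a partition with $\sum_{x\in A}t_x\ge n\theta/4$.

For $x\in A$, there are $\max\{d_x,0\}$ cutoffs at which she is unworthy in $\sigma(P_x^+,0)$ and worthy in $\sigma(P_x^-,0)$. Applying (3) and Lemma 8(a) to each $x$ separately,

$$\mathbb E\sum_{k=1}^n\operatorname{err}_k\big(q,\sigma(P,0)\big)\ge\frac12\sum_{x\in A}\mathbb E\,d_x\ge\frac{\gamma n\theta}8\ge\frac{n\theta}{15}.$$

Lemma 7(i) completes the proof. ∎

For a single cutoff, we use the parameter $j$ to slide the block $A$ across it.

**Lemma 10.** *Suppose that $|A|+|B|\le\kappa$ and that the vectors are compatible with $M$. For every integer $H\ge1$,*

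$$\sup_w\operatorname{err}_k(M,w)\ge\frac1{2(|A|+2H)}\sum_{x\in A}\mathbb E\big[d_x\,\mathbf 1[1\le d_x\le H]\big].$$

*Proof.* Let $W$ be the set of integers in $[k-|A|-H+1,\ k+H-1]$. Sum $\operatorname{err}_k(q,\sigma(P,j))$ over all admissible $j$ with $j+|P|\in W$, and take the expectation. The result is at most $(|A|+2H)\sup_w\operatorname{err}_k(M,w)$.

Let $x\in A$ have $i$ members of $A$ ahead of her, and suppose that $1\le d_x\le H$. She is unworthy in $\sigma(P_x^+,j)$ and worthy in $\sigma(P_x^-,j)$ for the $d_x$ integers $j$ with

$$k-i-|P_x^+|\le j<k-i-|P_x^-|.$$

They are admissible because $|A|+|B|\le\kappa$. For each of them, both $j+|P_x^+|$ and $j+|P_x^-|$ lie in $W$. By (3) and Lemma 8(a), agent $x$ contributes at least $\frac12\mathbb E[d_x\mathbf 1[1\le d_x\le H]]$ to the expected sum. ∎

**Proposition 11.** *Let $2\le k\le n-2$.*

*(a) $e_k\ge\kappa\vartheta/(33n)$ and $e_k^+\ge\kappa\vartheta^+/(33n)$.*

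*(b) Suppose that $|A|=m\ge1$, that $|A|+|B|\le\kappa$, and that the vectors satisfy the hypothesis of Lemma 8(d). Suppose also that their inner products vanish on non-edges and that $t_x\le m$ for all $x\in A$. Then $e_k\ge\sum_{x\in A}t_x/(136m)$.*

*Proof.* (a) Take $\theta$ and optimal vectors as in Proposition 9. Random disjoint sets $A,B$ of size $b=\lfloor\kappa/2\rfloor\ge\kappa/3$ satisfy $\mathbb E\sum_{x\in A}t_x\ge b^2\theta/n$. Fix a choice that attains this bound. Since $d_x\le b$, Lemma 10 with $H=b$ gives an error of at least

$$\frac{\gamma b\theta}{6n}\ge\frac{\kappa\theta}{33n}.$$

(b) Take $H=8m$. By Lemma 8(c) and (d),

$$\mathbb E\big[d_x\mathbf 1[d_x\le H]\big]\ge\mathbb E\,d_x-\frac{\mathbb E\,d_x^2}H\ge\frac{t_x}2-\frac{t_x(1+m)}{8m}\ge\frac{t_x}4.$$

Now apply Lemma 10. ∎

**Proposition 12.** *Every $\Delta$-regular network has $e_k\ge c(\kappa/n)^2\mu$ for $2\le k\le n-2$.*

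*Proof.* Put $b=\lfloor\kappa/2\rfloor$ and $m=\min\{\lfloor\mu\rfloor,b\}$. Since $1\le\mu\le n$, we have $m\ge\mu\kappa/(3n)$.

Let $F=E$ if $\Delta\le n/2$. Otherwise let $F$ be the set of non-edges between distinct agents. In both cases every agent has in-degree at most $D$ in $F$.

Choose random disjoint sets $A$ and $B_0$ of sizes $m$ and $b$. For $y\in B_0$ let $F_y=\{x\in A:(x,y)\in F\}$. Put

$$L=2+2mD/n,\qquad B=\{y\in B_0:|F_y|\le L\}.$$

Fix an edge $(x,y)\in E$ and condition on $x\in A$ and $y\in B_0$. Then

$$\mathbb E|F_y|\le1+\frac{(m-1)D}{n-2}\le\frac L2,$$

so $y\in B$ with conditional probability at least $1/2$. We may therefore fix the sets so that at least $m\Delta b/(2n)$ edges go from $A$ to $B$.

Let $\beta=m/(7\Delta)$. If $\Delta\le n/2$, take

$$u_x=\mathbf e_x,\qquad v_y=\beta\sum_{x\in F_y}\mathbf e_x.$$

Otherwise take

$$u_x=\frac{\mathbf e_0+\mathbf e_x}{\sqrt2},\qquad v_y=\sqrt2\,\beta\Big(\mathbf e_0-\sum_{x\in F_y}\mathbf e_x\Big).$$

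In both cases $\langle u_x,v_y\rangle$ equals $\beta$ on edges and 0 on non-edges of $A\times B$. Since $m\le\Delta$ and $m^3\le n\Delta^2/D$,

$$\|v_y\|^2\le2\beta^2(L+1)=\frac{6m^2+4m^3D/n}{49\Delta^2}\le\frac{10}{49}<\frac14.$$

Also $t_x\le\beta\Delta\le m$ and $\sum_{x\in A}t_x\ge m^2b/(14n)$. Proposition 11(b) gives $e_k\ge mb/(1904n)$, which is of the claimed order. ∎

## 4 Non-trivial mechanisms

A *counting matrix* is a real $N\times N$ matrix $a$ that vanishes on $E$. Write $a_x(T)=\sum_{y\in T}a_{xy}$. The mechanism $M^a$ estimates the rank of $x$ by

$$\hat r(x)=a_x\big(U(x)\big)$$

and selects $x$ at cutoff $k$ if $\hat r(x)<k$.

The reviews of $x$ affect neither her own score nor the score of any $y$ with $a_{xy}\ne0$. So $M^a$ is IC. If $a\ge0$ entrywise, it is also monotone.

Let $J$ be the all-ones matrix. Let $\mathcal K$ be the set of matrices $(\langle u_x,v_y\rangle)_{x,y}$ with vectors of norm at most 1. This set is compact and convex. Define the norm $\|Z\|_*=\max_{Y\in\mathcal K}\sum_{x,y}Z_{xy}Y_{xy}$.

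**Lemma 13.** *The minimum of $\|J-a\|_*$ over counting matrices is $n\vartheta$. Over nonnegative counting matrices it is $n\vartheta^+$.*

*Proof.* For fixed $Y\in\mathcal K$, the infimum over $a$ of $\sum(1-a_{xy})Y_{xy}$ equals $\sum Y_{xy}$ if $Y$ satisfies the relevant constraints of Definition 2. Otherwise it is $-\infty$. Since $\mathcal K$ is compact and convex, the minimax theorem lets us exchange the maximum over $Y$ with the infimum over $a$. The infimum is attained because it is a distance to a closed set. ∎

By semidefinite duality, $\|Z\|_*$ is the least value of $\frac12\operatorname{tr}(D_1+D_2)$ over diagonal matrices with $\begin{pmatrix}D_1&Z\\Z^{\mathsf T}&D_2\end{pmatrix}\succeq0$. So a counting matrix that is optimal up to a factor $1+\varepsilon$ can be found in polynomial time.

We use two further facts.

First, for any maps $f,g$ on $N$ and numbers $\epsilon_x\in[-1,1]$, the matrix $\epsilon_x\mathbf 1[f(x)=g(y)]$ belongs to $\mathcal K$: take $u_x=\epsilon_x\mathbf e_{f(x)}$ and $v_y=\mathbf e_{g(y)}$. Now let $\lambda:N\to\{0,\dots,\ell-1\}$ be a labeling. Group the pairs with $\lambda(y)<\lambda(x)$ by the first binary digit in which the two labels differ. This shows that

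$$\epsilon_x\mathbf 1[\lambda(y)<\lambda(x)]\ \text{ is a sum of }\lceil\log_2\ell\rceil\text{ matrices of }\mathcal K. \tag{4}$$

Second, if $a\ge0$, then for every integer $m\ge1$,

$$\operatorname{err}_k(M^a,w)\le2m+2\max_{T\subseteq N}\#\big\{x:\big||T|-a_x(T)\big|\ge m\big\}. \tag{5}$$

Indeed, at most $2m$ agents have rank in $[k-m,k+m)$. A selected agent with $r(x)\ge k+m$ satisfies $a_x(I_{k+m})\le\hat r(x)<k$. A rejected agent with $r(x)<k-m$ satisfies $a_x(I_{k-m})\ge\hat r(x)\ge k$.

**Proposition 14.** *The upper bounds of Theorems 3 and 4 are attained by $M^a$, with $a$ a minimizer in Lemma 13.*

*Proof.* Agent $x$ is misclassified at no more than $|r(x)-\hat r(x)|+1$ cutoffs.

*Case I: general mechanisms.* Let $\epsilon_x$ be the sign of $r(x)-\hat r(x)$. Applying (4) with $\lambda=r$,

$$\sum_x|r(x)-\hat r(x)|=\sum_{x,y}(1-a_{xy})\,\epsilon_x\mathbf 1[r(y)<r(x)]\le R,\qquad\text{where }R=n\vartheta\lceil\log_2n\rceil.$$

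The average error is thus at most $R/n+1\le\vartheta(\log_2n+2)$, by (1).

At a single cutoff, a misclassified agent with rank outside $[k-m,k+m)$ has $|r(x)-\hat r(x)|\ge m$. Hence $\operatorname{err}_k\le2m+R/m$. For $m=\lceil\sqrt R\rceil$ this is at most $5\sqrt R$.

*Case II: monotone mechanisms.* Put $m=\lceil\vartheta^+\rceil$ and $\lambda(x)=\lfloor r(x)/m\rfloor$, so that there are $\ell=\lceil n/m\rceil$ labels. Let

$$T_x=\begin{cases}\{y:\lambda(y)\le\lambda(x)\}&\text{if }\hat r(x)\ge r(x),\\ \{y:\lambda(y)<\lambda(x)\}&\text{otherwise.}\end{cases}$$

In the first case $U(x)\subseteq T_x$, and in the second $T_x\subseteq U(x)$. The two sets differ by at most $m$ agents. Since $a\ge0$,

$$|r(x)-\hat r(x)|\le m+\big||T_x|-a_x(T_x)\big|.$$

For any signs $\epsilon_x$, the matrix $\epsilon_x\mathbf 1[y\in T_x]$ is a sum of $\lceil\log_2\ell\rceil+1$ matrices of $\mathcal K$. These are the matrices in (4), and one more for the pairs with equal labels. So the average error is at most

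$$1+m+\vartheta^+\big(\lceil\log_2\ell\rceil+1\big)\le\vartheta^+\big(\log_2(n/\vartheta^+)+5\big).$$

For a single set $T$, the matrix $\epsilon_x\mathbf 1[y\in T]$ belongs to $\mathcal K$. Hence $\sum_x\big||T|-a_x(T)\big|\le n\vartheta^+$, and (5) gives $\operatorname{err}_k\le2m+2n\vartheta^+/m$ for every integer $m\ge1$. For $m=\lceil\sqrt{n\vartheta^+}\rceil$ this is at most $6\sqrt{n\vartheta^+}$. ∎

We turn to regular networks. Let $\mathbf A$ be the adjacency matrix, and let $\lambda(G)$ be the operator norm of $\mathbf A-\frac\Delta nJ$. We use the following published result [6, 11, 24]: for $d\le n/2$ with $nd$ even, a uniformly random undirected $d$-regular graph has $\lambda\le C\sqrt d$ with probability tending to 1.

**Proposition 15.** *Every $\Delta$-regular network has*

$$e_k^+\le\min\big\{\Delta,\ 4(n\Lambda^2)^{1/3}+2\big\},\qquad\text{where }\Lambda=\frac{n\lambda(G)}{n-\Delta}.$$

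*In particular, Theorem 5(b) holds.*

*Proof.* For $a=J-\mathbf A$ we have $r-\Delta\le\hat r\le r$, so only the ranks in $[k,k+\Delta)$ can be misclassified. This is essentially the idea behind the mechanisms of [4, 18].

For $a=\frac n{n-\Delta}(J-\mathbf A)$, the matrix $J-a=\frac n{n-\Delta}(\mathbf A-\frac\Delta nJ)$ has operator norm $\Lambda$. Thus $\sum_x(|T|-a_x(T))^2\le n\Lambda^2$ for every $T$. By (5), $\operatorname{err}_k\le2m+2n\Lambda^2/m^2$. Take $m=\lceil(n\Lambda^2)^{1/3}\rceil$.

If $\Delta\le n/2$, the random graph has $\lambda\le C\sqrt D$ with probability tending to 1. If $\Delta>n/2$, apply the cited result to its complement, which is a uniformly random $(D-1)$-regular graph. Complementation changes $\lambda$ by at most 1, so again $\lambda=O(\sqrt D)$. Since $n/(n-\Delta)\le2\Delta/D$, we obtain $\Lambda^2=O(\Delta^2/D)$, and hence $e_k^+=O(\mu)$. ∎

*Remark.* For fixed $\alpha$, both bounds on $e_k^+$ in Theorem 4 are attained up to constants. The network in Theorem 5(c) has $e_k^+\le\Delta\le6\vartheta^+$.

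For the other end, take a directed cycle through all agents and add one $m\times m$ biclique, with $\sqrt n\le m\le\kappa/2$. By (1), $\vartheta^+\le2m^2/n$. Proposition 11(b), with $u_x=\mathbf e_0$ and $v_y=\mathbf e_0/2$ on the biclique, gives $e_k^+\ge m/272\ge c\sqrt{n\vartheta^+}$.

## 5 Conclusions

We draw two conclusions.

1. A single semidefinite program measures, up to a logarithmic factor and on average over cutoffs, how much accuracy a review network loses to incentive compatibility. Its dual solution is a nearly optimal mechanism, and its primal solution yields the hard profiles.
2. A heavy review load does not by itself prevent accurate classification. Under a random regular assignment, the fraction of errors vanishes whenever the number of agents whom each agent does not review tends to infinity.

Several questions remain open.

- For monotone mechanisms, the worst ratio $\bar e^+/\vartheta^+$ lies between $\sqrt{\log n}$ and $\log n$ in order of magnitude. For general mechanisms we do not know whether $\bar e/\vartheta$ is unbounded. In particular, the exact criterion of Theorem 4 is proved only for monotone mechanisms.
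- The remark above shows that $\vartheta^+$ does not determine the order of the error at a single cutoff. Is there an efficiently computable parameter that does, on all networks?
- Lemma 7 uses a fine rating scale. A coarse scale may allow better mechanisms.

## References

[1] N. Alon, F. Fischer, A. Procaccia, M. Tennenholtz. Sum of us: strategyproof selection from the selectors. TARK 2011.

[2] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.

[3] H. Aziz, O. Lev, N. Mattei, J. Rosenschein, T. Walsh. Strategyproof peer selection using randomization, partitioning, and apportionment. arXiv:1604.03632.

[4] Y. Babichenko, O. Dean, M. Tennenholtz. Incentive-compatible classification. arXiv:1911.08849.

[5] F. Bloch, M. Olckers. Friend-based ranking. arXiv:1807.05093.

[6] A. Broder, A. Frieze, S. Suen, E. Upfal. Optimal construction of edge-disjoint paths in random graphs. SIAM J. Comput., 1999.

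[7] J. Brown-Cohen. Faster algorithms and constant lower bounds for the worst-case expected error. arXiv:2112.13832.

[8] J. Cembrano, F. Fischer, M. Klimm. Impartial rank aggregation. arXiv:2310.13141.

[9] M. Charikar, K. Makarychev, Y. Makarychev. On the advantage over random for maximum acyclic subgraph. FOCS 2007.

[10] J. Chen, G. Valiant, P. Valiant. Worst-case analysis for randomly collected data. NeurIPS 2020.

[11] N. Cook, L. Goldstein, T. Johnson. Size biased couplings and the spectral gap for random regular graphs. Ann. Probab., 2018.

[12] K. Dhull, S. Jecmen, P. Kothari, N. Shah. Strategyproofing peer assessment via partitioning: the price in terms of evaluators' expertise. arXiv:2201.10631.

[13] P. Frankl, V. Rödl. Forbidden intersections. Trans. Amer. Math. Soc., 1987.

[14] W. Haemers. Bicliques and eigenvalues. J. Combin. Theory Ser. B, 2001.

[15] R. Holzman, H. Moulin. Impartial nominations for a prize. Econometrica, 2013.

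[16] A. Kahng, Y. Kotturi, C. Kulkarni, D. Kurokawa, A. Procaccia. Ranking wily people who rank each other. AAAI 2018.

[17] J.-L. Krivine. Sur la constante de Grothendieck. C. R. Acad. Sci. Paris, 1977.

[18] D. Kurokawa, O. Lev, J. Morgenstern, A. Procaccia. Impartial peer review. IJCAI 2015.

[19] M. Laurent, S. Polak, L. F. Vargas. Semidefinite approximations for bicliques and biindependent pairs. arXiv:2302.08886.

[20] L. Lovász. On the Shannon capacity of a graph. IEEE Trans. Inform. Theory, 1979.

[21] N. Mattei, P. Turrini, S. Zhydkov. PeerNomination: relaxing exactness for increased accuracy in peer selection. arXiv:2004.14939.

[22] S. Moran, M. Snir, U. Manber. Applications of Ramsey's theorem to decision tree complexity. J. ACM, 1985.

[23] M. Szegedy. A note on the theta number of Lovász and the generalized Delsarte bound. FOCS 1994.

[24] K. Tikhomirov, P. Youssef. The spectral gap of dense random regular graphs. arXiv:1610.01765.

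[25] Y. Xu, H. Zhao, X. Shi, J. Zhang, N. Shah. On strategyproof conference peer review. arXiv:1806.06266.

## Appendix A: Three separating networks

### A.1 A hard network without large bicliques

Let $d$ be a multiple of 8, and let the agents be the $n=2^d$ subsets of $[d]$. Agent $x$ reviews $y\ne x$ unless $|x\cap y|=d/8$.

Frankl and Rödl [13] proved that, for an absolute constant $\varepsilon>0$, two families of subsets of $[d]$ with no cross-intersection of size $d/8$ satisfy $|A||B|\le(4-\varepsilon)^d$. So every biclique has $|A||B|\le n^{2-c}$.

Let $\mathbf 1_x$ be the indicator vector of $x$. Put

$$u_x=\tfrac1{\sqrt2}\big(\mathbf 1_x/\sqrt d,\ 1\big)\ \text{ if }1\in x,\qquad v_y=\tfrac1{\sqrt2}\big(\mathbf 1_y/\sqrt d,\ -\tfrac18\big)\ \text{ if }1\notin y,$$

and let all other vectors be zero. For the $n^2/4$ pairs with $1\in x$ and $1\notin y$, the inner product is $\frac12(|x\cap y|/d-\frac18)$. It vanishes on non-edges, and its mean over these pairs is $\frac12(\frac18-\frac1{4d})\ge\frac1{32}$. Hence $\vartheta\ge n/128$, and Theorem 4 gives Theorem 6(a). ∎

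### A.2 The price of monotonicity

Let $N=\{\pm1\}^d$ with $d$ large. Agent $x$ reviews $y\ne x$ if $\langle x,y\rangle>-d/64$. Put

$$u_x=\tfrac1{\sqrt2}\big(x/\sqrt d,\ \tfrac18\big)\ \text{ if }x_1=1,\qquad v_y=\tfrac1{\sqrt2}\big(y/\sqrt d,\ \tfrac18\big)\ \text{ if }y_1=-1,$$

and let all other vectors be zero. The inner products are at most zero on non-edges. They sum to $\frac{n^2}8(\frac1{64}-\frac1d)$, so $\vartheta^+=\Omega(n)$.

To bound $\vartheta$ we use polynomial extrapolation. Let $T_\rho$ be the stochastic matrix that flips each coordinate independently with probability $(1-\rho)/2$. It has eigenvalue $\rho^j$ on the characters of degree $j$. Put $m=\lfloor d/2^{15}\rfloor$, and for $0\le i\le m$ let

$$\rho_i=-\frac{m+i}{32m},\qquad c_i=\prod_{l\in\{0,\dots,m\}\setminus\{i\}}\frac{m+l}{l-i}.$$

The $c_i$ are the Lagrange weights for evaluation at zero. Thus $\sum_ic_i\rho_i^j$ equals 1 for $j=0$ and equals 0 for $1\le j\le m$. Also $|c_i|\le\binom{2m}m\binom mi$, so $\sum_i|c_i|\le8^m$. Since $|\rho_i|\le1/16$, in operator norm

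$$\Big\|\sum_ic_iT_{\rho_i}-J/n\Big\|\le8^m16^{-m}=2^{-m}.$$

Let $T'_{\rho_i}$ be $T_{\rho_i}$ with its entries on $E$ set to zero. The removed part is symmetric and nonnegative. Since $\rho_i\le-1/32$, Hoeffding's inequality bounds its row sums, and hence its norm, by $e^{-d/8192}\le16^{-m}$.

The counting matrix $a=n\sum_ic_iT'_{\rho_i}$ therefore satisfies $\|J-a\|\le2n\cdot2^{-m}$. By Cauchy–Schwarz, $\|Z\|_*\le n\|Z\|$ for every $Z$. Lemma 13 now gives $\vartheta=O(n^{1-c})$, and Theorem 4 gives Theorem 6(b), with a smaller constant $c$. ∎

### A.3 A logarithmic loss for monotone mechanisms

Take a complete binary tree of height $h\ge1$. There is a *leaf agent* for every leaf and a *node agent* $y_\nu$ for every non-root node $\nu$, leaves included. So $n=3\cdot2^h-2$. A leaf agent reviews the $h$ node agents on her path from the root. The node agent of a leaf reviews the corresponding leaf agent.

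Run a depth-first search of the tree. Let $\sigma$ list $y_\nu$ when the search enters $\nu$, and let $\tau$ list $y_\nu$ when the search leaves $\nu$. Both orders list a leaf agent while the search is at her leaf. For every leaf agent $x$,

$$U_\sigma(x)\setminus\Gamma(x)=U_\tau(x),\qquad r_\sigma(x)=r_\tau(x)+h.$$

By Lemma 7(iii), her error probabilities in the two orders sum to at least 1 at each of $h$ cutoffs. Therefore $\bar e^+\ge h2^h/(2n)\ge h/6$.

Now define a nonnegative counting matrix. Write $\nu'$ for the sibling of $\nu$. Let $a$ be 0 on edges, let $a_{x,y_{\nu'}}=2$ whenever $x$ is a leaf agent who reviews $y_\nu$, and let all other entries be 1. For any vectors of norm at most 1,

$$\sum_{x,y}(1-a_{xy})\langle u_x,v_y\rangle\le2^h+\sum_{\text{leaf agents }x}\Big\|\sum_{\nu:\,y_\nu\in\Gamma(x)}\big(v_{y_\nu}-v_{y_{\nu'}}\big)\Big\|.$$

For a uniformly random leaf, the $h$ terms of the inner sum are martingale differences of norm at most 2. So the inner sum has expected norm at most $2\sqrt h$. By Lemma 13,

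$$\vartheta^+\le\frac{2^h(2\sqrt h+1)}n\le2\sqrt h.$$

Thus $\bar e^+\ge\vartheta^+\sqrt h/12$, which proves Theorem 6(c). ∎
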